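# Almost Sure Stabilization Control for Large Populations of Linear Mean-field Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a large but finite population of linear Itô agents, coupled through their average state and control, can be stabilized almost surely at an exponential rate independent of the population size $N$. Each agent has $n$ states, $m$ inputs and $d$ Brownian motions of its own. We assume stabilizable mean dynamics, an observability condition and an irreducibility condition. All three hold for generic coefficients when $nd>2m$.

Under these assumptions, the population can be stabilized with gain bounded uniformly in $N$ (in an averaged $L^\nu$ sense, $\nu>2$) if and only if its mean-field limit is stabilizable in the *first* moment. Equivalently, a single agent has a smooth norm as control Lyapunov function. Necessity covers centralized, nonlinear and history-dependent controllers, while sufficiency needs only a linear law with bounded random gains.

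Under a stronger nondegeneracy condition on the noise, generic when $d\ge3$ and $n\ge 2md$, the criterion holds with no restriction on the gain. In general, $\nu>2$ cannot be relaxed to $\nu=2$. In an explicit example, the threshold lies strictly between the mean-square Riccati threshold and the almost sure threshold of an uncoupled agent.

## I. Introduction

This paper is concerned with pathwise stabilization of the finite populations that linear mean-field systems are meant to describe.

The quadratic theory of the limiting systems is well developed. Finite and infinite horizon LQ control were studied in [2] and [3]. Qi and Zhang [1] related mean-square stabilizability to a coupled algebraic Riccati equation (ARE) under exact detectability or observability. Spectral and Hautus-type criteria were recently given in [4], and uniform mean-square stabilization of $N$ agents was treated in [5].

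A real population, however, follows one sample path. With multiplicative noise, pathwise and moment stability have different thresholds [6], [7], and so do the corresponding control problems [8]. The Riccati test therefore does not tell us whether a population that fails it is beyond control. The mean-field approximation does not answer this either, since here $t\to\infty$ is taken before $N\to\infty$.

For *uncontrolled* globally coupled systems, the first moment has already appeared in the physics literature. Takeuchi et al. [9] predicted a limiting Lyapunov exponent which, for log-normal multipliers, is the first-moment exponent. Velasco, López and Pazó [10] analysed positive multipliers. The opposite order of limits is studied rigorously in [11].

Control creates a different difficulty. A central controller can concentrate on the few agents that have become large, make agents cancel each other in the average, or inject stabilizing noise. A necessary condition has to rule out all such strategies at once.

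We obtain such a condition. Let $\gamma$ be the best exponential rate of $E|x_t|$ attainable by one isolated agent.

- Every rate above $\gamma$ that is attainable by the mean dynamics is attained almost surely by all large populations (Theorem 2).
- Under observability and irreducibility, the rates of controllers with bounded averaged gain are asymptotically at least $\gamma$. Under a stronger condition on the noise, this holds for all adapted controllers (Theorem 3).
- These bounds give a necessary and sufficient stabilization condition (Theorem 4). Its hypotheses are generic in the dimension ranges stated in the abstract (Theorem 5).

Section II treats first-moment stabilization of the limiting system, and Section III treats the population. Examples are given in Section IV and conclusions in Section V. The proofs are in the appendices.

**Notations and definition.** The superscripts $'$ and $\dagger$ denote the transpose and the Moore–Penrose inverse. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a process $f$, $\|f\|_{\nu,T}=(\int_0^T|f_t|^\nu dt)^{1/\nu}$ is a pathwise norm. For $X=(x^1,\dots,x^N)$, put
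$$\bar x=\frac1N\sum_i x^i,\qquad |X|_\beta=\Big(\frac1N\sum_i|x^i|^\beta\Big)^{1/\beta}.$$
"Adapted" means progressively measurable, and $l$ runs from $1$ to $d$. Positive constants $c,c_1,\dots$ may change between lines. They never depend on $N$, the initial state or the control.

**Definition 1.** A property is *generic* if it holds for all coefficient matrices outside a proper algebraic subset.

## II. First-Moment Stabilization of the Mean-field System

### A. Problem Formulation

Let $n,m,d\ge1$. For $x,\bar x\in\mathbb R^n$ and $u,\bar u\in\mathbb R^m$, put
$$b(x,u,\bar x,\bar u)=Ax+\bar A\bar x+Bu+\bar B\bar u,$$
$$\sigma_l(x,u,\bar x,\bar u)=C_lx+\bar C_l\bar x+D_lu+\bar D_l\bar u .$$
The mean-field system is
$$dx_t=b(x_t,u_t,Ex_t,Eu_t)\,dt+\sum_l\sigma_l(x_t,u_t,Ex_t,Eu_t)\,dW_{l,t}.\tag{1}$$
The model of [1] is the case $d=1$. The initial state is square integrable and independent of the Brownian motion $W$. Controls are adapted to $(x_0,W)$ and satisfy $E\|u\|_{2,T}^2<\infty$ for all $T$.

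**Definition 2.** System (1) is *first-moment stabilizable* if, for every initial state, some control gives $E|x_t|\to0$.

**Problem 1.** Characterize first-moment stabilizability and construct a stabilizing controller.

Put $\hat A=A+\bar A$ and $\hat B=B+\bar B$. Let $\alpha$ be the largest real part of an uncontrollable eigenvalue of $(\hat A,\hat B)$, with $\alpha=-\infty$ if the pair is controllable. The *isolated agent* is
$$dx_t=(Ax_t+Bu_t)\,dt+\sum_l(C_lx_t+D_lu_t)\,dW_{l,t}.\tag{2}$$
Its generator is
$$\mathcal L^uV(x)=\nabla V(x)'(Ax+Bu)+\tfrac12\sum_l(C_lx+D_lu)'\nabla^2V(x)(C_lx+D_lu).$$

For (2) with deterministic $x_0=x$, let $J_T(x)=\inf_uE|x_T|$. By superposition, $J_T$ is a seminorm. Conditioning at time $s$, and concatenating nearly optimal controls, give
$$J_{s+T}(x)=\inf_uEJ_T(x_s).\tag{3}$$
Hence $\|J_T\|:=\max_{|x|=1}J_T(x)$ is submultiplicative, and we may define
$$\gamma=\lim_{T\to\infty}\frac1T\log\|J_T\|=\inf_{T>0}\frac1T\log\|J_T\|\in[-\infty,\infty).\tag{4}$$

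### B. Solution to Problem 1

The rate $\gamma$ can be approached by linear feedback if the gain may depend on the past noise.

**Lemma 1.** Let $\lambda>\gamma$. For every sufficiently large $T$ there are $\beta\in(1,2]$ and a bounded $W$-adapted gain $K_t$ such that the transition matrix $\Phi_t$ of (2) under $u_t=K_tx_t$ satisfies $E\|\Phi_T\|^\beta<e^{\beta\lambda T}$.

*Proof.* See Appendix A.

Given $\lambda>\max(\alpha,\gamma)$, choose $\hat K$ and $T$ so that Lemma 1 applies and $H_t=e^{(\hat A+\hat B\hat K)t}$ satisfies $\|H_T\|<e^{\lambda T}$. Let $Y_t$ be the matrix solution of (1), with $Y_0=I$, under the control
$$K_tY_t-E[K_tY_t]+\hat K\,EY_t .$$
Then $EY_t=H_t$. Define the bounded deterministic gain
$$\bar K_t=\hat K-E[K_tY_t]H_t^{-1},\qquad 0\le t<T.\tag{5}$$
Extend both gains with period $T$, evaluating $K$ on the increments of $W$ in the current period.

**Theorem 1.**

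(a) For $\lambda\in\mathbb R$, we have $\gamma<\lambda$ if and only if there is a norm $V$ on $\mathbb R^n$, smooth away from the origin, such that
$$\inf_{u\in\mathbb R^m}\mathcal L^uV(x)<\lambda V(x)\qquad\text{for all }x\ne0.\tag{6}$$

(b) System (1) is first-moment stabilizable if and only if $\alpha<0$ and $\gamma<0$. It is then stabilized by $u_t=K_tx_t+\bar K_tEx_t$, designed for any $\lambda\in(\max(\alpha,\gamma),0)$.

*Proof.* See Appendix B.

**Remark 1.** With $\lambda=0$ and $x'Px$, $P>0$, in place of $V$, (6) is the Riccati inequality of the mean-square theory. Such a $P$ yields the solution $V=(x'Px)^{1/2}$ of (6), but (6) may be solvable when no $P$ exists. Homogeneous Lyapunov functions and extremal norms for uncontrolled systems appear in [6], [12].

Lower bounds on $\gamma$ can also be checked directly. If $\mathcal L^u|x|\ge\lambda|x|$ for all $u$ and all $x\neq0$, then $\gamma\ge\lambda$. This follows from Itô's formula for $(|x|^2+\varepsilon)^{1/2}$ and Fatou's lemma.

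## III. Almost Sure Stabilization of the Population

### A. Problem Formulation

Consider $N$ agents
$$dx^i_t=b(x^i_t,u^i_t,\bar x_t,\bar u_t)\,dt+\sum_l\sigma_l(x^i_t,u^i_t,\bar x_t,\bar u_t)\,dW^i_{l,t},\tag{7}$$
where $\bar x_t,\bar u_t$ are the empirical averages. We write $X_t=(x_t^i)_i$ and abbreviate the coefficients to $b^i$ and $\sigma^i=(\sigma^i_l)_l$.

The process $(W^1,\dots,W^N)$ is a standard Brownian motion for a filtration $\{\mathcal F_t\}$, which may contain additional randomness. A control is *admissible* if it is adapted and $\|u^i\|_{2,T}<\infty$ a.s. for all $i,T$. Thus every agent may use the entire history of the population.

Put $\omega^i=|x^i|+|X|_1$. For $\nu\ge2$, define the *gain* $g_\nu$ as a weighted average of the individual ratios $|u^i|/\omega^i$:
$$g_{\nu}^\nu=\frac{\sum_i\omega^i\,(|u^i|/\omega^i)^\nu}{\sum_i\omega^i},$$
with $g_\nu=\infty$ when $X=0$. We shall consider the condition
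$$\limsup_{t\to\infty}\frac1t\int_0^tg_{\nu,s}^\nu\,ds\le k.\tag{8}$$
Every feedback with $|u^i|\le k^{1/\nu}\omega^i$ satisfies (8). The condition also permits arbitrarily high gains at occasional times or for a few agents.

**Definition 3.** The population is *almost surely stabilizable* if there is $\varepsilon>0$ such that, for all large $N$ and every $X_0\ne0$, some admissible control gives
$$\limsup_{t\to\infty} t^{-1}\log|X_t|\le-\varepsilon\quad\text{a.s.}$$
It is so *with bounded gain* if these controls also satisfy (8) a.s., for some $\nu>2$ and $k$ independent of $N$ and $X_0$.

**Problem 2.** Decide whether the population is almost surely stabilizable, and find the best rate as $N\to\infty$.

Some interaction must be assumed, since (7) includes $N$ independent agents.

**Assumption 1 (observability through the noise).** If $z\in\mathbb C$ and complex vectors $x,u,\bar x,\bar u$ satisfy
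$$b(x,u,\bar x,\bar u)=zx,\qquad \hat A\bar x+\hat B\bar u=z\bar x,\qquad \sigma_l(x,u,\bar x,\bar u)=0\ \text{ for all }l,$$
then $x=\bar x=0$.

This is the usual test for observability with unknown inputs [13], with the noise coefficients as output.

A subspace $\mathcal V$ is *controlled invariant* if, for some $K$, it is invariant under $A+BK$ and all $C_l+D_lK$. Define $\gamma(\mathcal V)$ as in (4), with $\operatorname{dist}(x_T,\mathcal V)$ in place of $|x_T|$. It is the exponent of the quotient of (2) on $\mathbb R^n/\mathcal V$.

**Assumption 2 (irreducibility).** If $\gamma>-\infty$, then $\gamma(\mathcal V)<\gamma$ for every controlled invariant $\mathcal V$ other than $0$ and $\mathbb R^n$.

**Assumption 3 (nondegenerate noise).**

(i) If $\sigma_l(x,u,\bar x,\bar u)=0$ for all $l$, then $x=\bar x=0$.

(ii) In suitable state coordinates there is $c_0>0$ such that, for all $u,\bar u$ and all unit vectors $e$, the vectors $\xi_l=D_lu+\bar D_l\bar u$ satisfy
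$$\sum_l\big(|\xi_l|^2-2(e'\xi_l)^2\big)\ge c_0\Big(|u|^2+\sum_l|\xi_l|^2\Big).$$

Assumption 3 implies Assumption 1, and is used only to remove the gain restriction. Part (ii) says that control-induced noise is transient, like Brownian motion in more than two dimensions.

### B. Solution to Problem 2

For $X\neq0$, define a smooth measure of size $S=S(X)>0$ by
$$\frac1N\sum_i\sqrt{S^2+|x^i|^2}=2S.\tag{9}$$
Then $S\le|X|_1\le2S$. Write $S_t=S(X_t)$.

For fixed $\nu\ge2$, call a control *$k$-moderate* if $\int_0^tg_{\nu,s}^\nu ds\le k(1+t)$ for all $t$, a.s.

In the lemmas on (7), $X_0\ne0$ may be random, and the constants do not depend on the probability space. By conditioning and homogeneity, these lemmas therefore apply from any finite stopping time at which $X\ne0$.

**Lemma 2.** Before the first zero of $X$, we have $d\log S_t=\Gamma_tdt+dM_t$, where $M$ is a continuous local martingale and
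$$|\Gamma_t|+d\langle M\rangle_t/dt\le c(1+g_{2,t}^2).\tag{10}$$
Under Assumption 3, also $\Gamma_t\ge c^{-1}g_{2,t}^2-c$.

If the control is $k$-moderate and $S_0=1$, then $X$ never vanishes and
$$E\sup_{t\le T}(S_t^2+S_t^{-2})+\frac1N\sum_iE\Big(\sup_{t\le T}|x^i_t|+\|u^i\|_{\nu,T}\Big)\le c_{k,T}.\tag{11}$$

*Proof.* See Appendix C.

**Lemma 3.** Under Assumption 2, let $\lambda<\gamma$ and $\eta>0$. There are arbitrarily large integers $T$ such that every solution of (2) with deterministic $x_0$ satisfies
$$|x_0|\le e^{-\lambda T}E|x_T|+\eta\,E\|u\|_{2,1}.\tag{12}$$

*Proof.* See Appendix D.

Let $\mathcal G(\theta,\delta)$ be the set of $X\ne0$ for which there are $w_i\in\mathbb R^n$ with
$$|w_i|\le1,\qquad\sum_iw_i=0,\qquad w_i=0\ \text{ if }|x^i|>\delta NS,\qquad\frac1N\sum_iw_i'x^i\ge\theta S.\tag{13}$$
This set is relatively closed. Its elements have appreciable spread among agents that are individually too small to affect the average.

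The next two lemmas show that such spread grows, and that the controller cannot avoid it.

**Lemma 4.** Under Assumption 2, let $\lambda<\gamma$ and $k,\theta,\varepsilon>0$. There are arbitrarily large integers $T$, each with some $\delta\in(0,\frac12]$ and $N_0$, such that
$$P(S_{T'}\ge e^{\lambda T}S_0)\ge1-\varepsilon$$
whenever $N\ge N_0$, $X_0\in\mathcal G(\theta,\delta)$, the control is $k$-moderate, and $T'\in[T-1,T]$ is $\mathcal F_0$-measurable.

*Proof.* See Appendix E.

**Lemma 5.** Suppose that $\nu>2$ and Assumption 1 holds, or that $\nu=2$ and Assumption 3 holds. Given $k,\varepsilon>0$ and $\delta\in(0,\frac12]$, there is $\theta>0$ with the following property. For each $\delta'>0$ and all sufficiently large $N$, every trajectory under a $k$-moderate control visits $\mathcal G(\frac14,\delta)\cup\mathcal G(\theta,\delta')$ during $[0,1]$ with probability at least $1-\varepsilon$.

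*Proof.* See Appendix F.

We now state the main results. Let $K^i_t$ be the gain of Section II evaluated on $W^i$.

**Theorem 2.** For arbitrary coefficients and $\lambda>\max(\alpha,\gamma)$, use the controller
$$u^i_t=K^i_tx^i_t+\bar K_t\bar x_t,\tag{14}$$
whose gains are bounded independently of $N$. For all large $N$ and all $X_0\in\mathbb R^{nN}$,
$$E|X_t|_\beta^\beta\le ce^{\beta\lambda t}|X_0|_\beta^\beta,\qquad\limsup_{t\to\infty}\frac1t\log|X_t|\le\lambda\quad\text{a.s.}$$

*Proof.* See Appendix G.

**Theorem 3.** Let Assumption 2 hold and let $\lambda<\gamma$.

(a) Under Assumption 1, for every $\nu>2$ and $k$ there is $N_0$ such that, for all $N\ge N_0$, all $X_0\ne0$ and all admissible controls,
$$\liminf_{t\to\infty}\frac1t\log|X_t|\ge\lambda\tag{15}$$
almost surely on the event (8).

(b) Under Assumption 3, there is $N_0$ such that (15) holds almost surely for all $N\ge N_0$, all $X_0\ne0$ and all admissible controls.

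*Proof.* See Appendix H.

**Theorem 4.** Let $(\hat A,\hat B)$ be stabilizable and let Assumptions 1 and 2 hold. The following are equivalent.

1. The population (7) is almost surely stabilizable with bounded gain.
2. The mean-field system (1) is first-moment stabilizable.
3. Some norm $V$, smooth away from the origin, satisfies $\inf_u\mathcal L^uV(x)<0$ for all $x\ne0$.

In this case (14) provides a stabilizing controller.

Under Assumption 3, the words "with bounded gain" can be deleted. If in addition $\alpha\le\gamma$, then the infimum of the almost sure exponential rates attainable by admissible controls converges to $\gamma$ as $N\to\infty$.

*Proof.* By Theorem 1, each of 2) and 3) is equivalent to $\gamma<0$. If $\gamma<0$, Theorem 2 gives 1). If $\gamma\ge0$, Theorem 3(a) with $\lambda=-\varepsilon/2$ contradicts Definition 3. The remaining statements follow in the same way from Theorems 2 and 3(b). ∎

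**Theorem 5.** Controllability of $(\hat A,\hat B)$ and Assumption 2 are generic in all dimensions. Assumption 1 is generic if $nd>2m$. Assumption 3 is generic if $d\ge3$ and $n\ge2md$.

*Proof.* See Appendix I.

**Remark 2.** These results differ from [1], [3]–[5] in two respects.

- The conclusion is pathwise. When $\gamma>0$, every controller covered by Theorem 3 leaves a large population exponentially divergent.
- The relevant moment is the first. Moreover, $\gamma$ does not involve the coupling matrices, so arbitrarily weak coupling that satisfies the assumptions gives the same threshold.

## IV. Examples

**Example 1 (three different thresholds).** Let $n=m=3$, and let $\mathbf W^i_1,\mathbf W^i_2,\mathbf W^i_3$ be $3\times3$ matrices of independent Brownian motions. Consider
$$dx^i=(ax^i+6u^i)\,dt+d\mathbf W^i_1\,u^i+d\mathbf W^i_2\,x^i+\varepsilon\,d\mathbf W^i_3\,\bar x .$$
The mean dynamics are controllable. There is no nonzero proper controlled invariant subspace, and Assumption 3 holds for every $\varepsilon\ne0$. For $\beta>0$, direct calculation gives
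$$\inf_u\frac{\mathcal L^u|x|^\beta}{\beta|x|^\beta}=a+\frac{\beta+1}2-\frac{18}{\beta+1}.$$
By Theorem 1 and Remark 1, $\gamma=a-8$. Consequently:

- The mean-field system is mean-square stabilizable exactly when $a<4.5$.
- For each $\varepsilon\ne0$, the population is almost surely stabilizable exactly when $a<8$.
- For $\varepsilon=0$, the feedback $u^i=-6x^i$ gives the almost sure exponent $a-17.5$.

For instance, at $a=10$ each uncoupled agent can be stabilized. Yet for any $\varepsilon\neq0$, a sufficiently large population diverges almost surely under every admissible control.

**Example 2 (one Brownian motion).** The second numerical example of [1] is scalar, has $A=2$, $B=1$, $\hat B=2.2$, and is not mean-square stabilizable. In (2), the feedback $u=-3x$ gives $E|x_t|=e^{-t}|x_0|$. Theorem 2 therefore stabilizes all large populations of this example almost surely.

For $d=1$ and $n>2m$, the exponent $\gamma$ is generically finite. Indeed, generically we can choose coordinates in which $[B\ D_1]$ has orthonormal columns. The skew matrix $\Theta=BD_1'-D_1B'$ then satisfies $\Theta D_1=B$. For $|x|=1$, let $\xi$ be the component of $C_1x+D_1u$ orthogonal to $x$. Then
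$$\mathcal L^u|x|=x'(A-\Theta C_1)x+x'\Theta\xi+\tfrac12|\xi|^2\ge-c .$$
Replacing $A$ by $A+aI$ adds $a$ to $\gamma$, and preserves Assumptions 1, 2 and controllability. So both outcomes of Theorem 4 occur in the model of [1].

**Example 3 (the exponent $\nu>2$ is sharp).** For $a>0$, consider the scalar agents
$$dx^i=(ax^i+\bar u)\,dt+u^i\,dW^i_1+x^i\,dW^i_2+\bar x\,dW^i_3 .$$
Assumptions 1 and 2 hold, and $\gamma=a$. Put $k=8(a+1)$. Alternate between $u^i=Kx^i$ for a time $L/K^2$ and $u^i=0$ for a time $L/k$. Then (8) holds with $\nu=2$.

Fix $N$. As $K\to\infty$, the transition matrix of the first phase converges in law, with bounded second moments, to $\operatorname{diag}(e^{W^i_{1,L}-L/2})$. Its expected log-norm is thus at most $\sqrt{2L\log N}-L/2+o(1)$.

In the second phase $E|X_t|^2\le e^{2(a+1)t}|X_0|^2$, so the expected log-norm is at most $L/8+\frac12\log N$. Taking $L$ and then $K$ large makes the sum at most $-L/4$ and the period at most $2L/k$. By the strong law, the exponent is at most $-(a+1)$ for every $N$, although $\gamma>0$.

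## V. Conclusions

Under stabilizability of the mean, observability through the noise and irreducibility, a large population is almost surely stabilizable with bounded gain exactly when its limit is first-moment stabilizable. With the nondegenerate noise of Assumption 3, no gain bound is needed. A smooth norm takes the place of the quadratic form supplied by the ARE.

The proofs give no explicit value of $N_0$. When $\gamma=0$, they exclude only decay rates that are uniform in $N$.

## Appendix A: Proof of Lemma 1

For large $T$, $n\|J_T\|<e^{\lambda T}$. Take nearly optimal controls for the basis vectors, truncate them, and use them as the columns of a bounded adapted matrix $U_t$. The corresponding matrix solution $Z_t$ of (2), with $Z_0=I$, satisfies $E\|Z_T\|<e^{\lambda T}$. Since $Z_t$ may be singular, we discard directions in which it becomes small.

Fix $\varepsilon_1,\dots,\varepsilon_n\in(0,1)$. Put $\tau_0=0$ and $\Pi_1=I$. Given the orthogonal projection $\Pi_j$, let $\tau_j$ be the first $t\in[\tau_{j-1},T]$ at which some unit vector $e$ in its range satisfies $|Z_te|\le\varepsilon_j$. Put $\tau_j=\infty$ if there is no such time. If $\tau_j\le T$, choose such a vector $e_j$ measurably and put $\Pi_{j+1}=\Pi_j-e_je_j'$. Define
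$$K_t=U_t(Z_t\Pi_j)^\dagger\quad(\tau_{j-1}\le t<\tau_j),\qquad K_t=0\quad(t\ge\tau_n).$$

On the $j$th interval, $\|K_t\|\le\sup\|U\|/\varepsilon_j$ and $K_tZ_t\Pi_j=U_t\Pi_j$. By induction and uniqueness of solutions, $\Phi_t\Pi_j=Z_t\Pi_j$ there, including at the endpoints. Hence
$$\|\Phi_T\|\le\|Z_T\|+\sum_j1_{\{\tau_j\le T\}}|\Phi_Te_j|.$$

We have $|\Phi_{\tau_j}e_j|\le\varepsilon_j$, and the bound on the gain after $\tau_j$ involves only $\varepsilon_{j+1},\dots,\varepsilon_n$. The $j$th term therefore has expectation at most $\varepsilon_j\,c(\varepsilon_{j+1},\dots,\varepsilon_n)$. Choosing $\varepsilon_n,\dots,\varepsilon_1$ in this order gives $E\|\Phi_T\|<e^{\lambda T}$.

Since $E\|\Phi_T\|^2<\infty$, the claim follows for $\beta>1$ close to $1$. ∎

## Appendix B: Proof of Theorem 1

**(a)** Replacing $A$ by $A-\lambda I$, we may take $\lambda=0$.

*Sufficiency.* The map $u\mapsto\mathcal L^uV(x)$ is convex. A partition of unity on the sphere therefore gives a Lipschitz, positively homogeneous feedback with $\mathcal L^{u(x)}V\le-\varepsilon V$ for some $\varepsilon>0$. Nonzero solutions never reach the origin, so $EV(x_t)\le e^{-\varepsilon t}V(x_0)$. Hence $\gamma<0$.

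*Necessity.* We construct and smooth the Legendre transform of a Lyapunov function.

Apply Lemma 1 with a negative rate, and let $k$ bound its gain. Let $J(x,K)=E\int_0^\infty|x_t|^\beta dt$ for (2) under an adapted gain with $\|K_t\|\le k$. Periodic repetition of the gain from Lemma 1 gives the upper bound in
$$c^{-1}|x|^\beta\le\inf_KJ(x,K)\le c|x|^\beta ,$$
and boundedness of the coefficients gives the lower bound. Thus
$$\Psi_0(y)=\sup_{x,K}\{y'x-J(x,K)\}$$
is finite, convex, even and positive off the origin. It is homogeneous of degree $\beta^*=\beta/(\beta-1)\ge2$.

Fix $|y|=1$ and $q=(q_l)$. Put $r=B'y+\sum_lD_l'q_l$ and
$$y_t=y-t\Big(A'y+\sum_lC_l'q_l\Big)+\sum_lq_lW_{l,t}.$$
For small $h$, choose $(x,K)$ within $h^2$ of the supremum. Then $c^{-1}\le|x|\le c$. Conditioning at time $h$ gives
$$E\Psi_0(y_h)\ge E\,y_h'x_h-E\int_h^\infty|x_t|^\beta dt ,$$
while Itô's formula gives
$$E\,y_h'x_h-y'x=E\int_0^h\big[r'u_t+(y_t-y)'(Ax_t+Bu_t)\big]dt.$$
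It follows that
$$E\Psi_0(y_h)-\Psi_0(y)\ge h(c_1-c_2|r|)-O(h^{3/2}).\tag{16}$$
Here $c_1,c_2>0$ do not depend on $y$ or $q$, and the remainder is uniform for bounded $q$.

Let $\Psi_1(y)$ be the average of $\Psi_0(Oy)$ against a smooth probability density on the orthogonal group, supported in $\|O-I\|\le\varepsilon$. Then $\Psi_1$ is convex, even, homogeneous and smooth off the origin.

Apply (16) at $(Oy,Oq)$. The corresponding process differs from $Oy_h$ by at most $c\varepsilon h(1+|q|)$, and $r$ changes by at most $c\varepsilon(1+|q|)$. Also
$$|\Psi_0(v)-\Psi_0(w)|\le c(|v|+|w|)^{\beta^*-1}|v-w|.$$
Averaging and letting $h\to0$ gives
$$\mathcal M\Psi_1(y,q)+c_2|r|\ge c_1-c\varepsilon(1+|q|),$$
where
$$\mathcal M\Psi(y,q)=-\nabla\Psi(y)'\Big(A'y+\sum_lC_l'q_l\Big)+\tfrac12\sum_lq_l'\nabla^2\Psi(y)q_l .$$

Put $\Psi=\Psi_1+\varepsilon|y|^{\beta^*}$. The added term contributes at least $\varepsilon(|q|^2-c(1+|q|))$. For small $\varepsilon$, we obtain $\mathcal M\Psi+c_2|r|\ge c_1/2$ for all $q$.

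By the minimax theorem, some $u$ with $|u|\le c_2$ satisfies $\mathcal M\Psi-u'r\ge c_1/2$ for all $q$. Minimizing over $q$, with $x=\nabla\Psi(y)$, yields
$$y'(Ax+Bu)+\tfrac12\sum_l(C_lx+D_lu)'[\nabla^2\Psi(y)]^{-1}(C_lx+D_lu)<0.$$

Since $\nabla^2\Psi>0$ off the origin, the Legendre transform $\Psi^*$ is smooth there. The left side above equals $\mathcal L^u\Psi^*(x)$, and the points $x$ meet every ray. Finally, $V=(\Psi^*)^{1/\beta}$ is a norm, and concavity of $t^{1/\beta}$ gives (6).

**(b)** *Sufficiency.* On the first period, the closed-loop solution is
$$x_t=\Phi_t(x_0-Ex_0)+Y_tEx_0 .$$
Hence $|Ex_T|\le e^{\lambda T}|Ex_0|$ and
$$E|x_T-Ex_T|\le e^{\lambda T}E|x_0-Ex_0|+c|Ex_0|.$$
Iteration gives $E|x_t|\to0$.

*Necessity.* Since $Ex_t\to0$ can be achieved from every initial mean, $\alpha<0$. Next let $x_0=\pm e$ with equal probabilities. The two conditional solutions have the same mean-field terms, so half their difference solves (2) from $e$. Thus $J_T(e)\to0$ for every $e$. This gives $\|J_T\|\to0$, and $\gamma<0$ by (4). ∎

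## Appendix C: Proof of Lemma 2

Put $\rho_i=(S^2+|x^i|^2)^{1/2}$ and $\kappa=2-N^{-1}\sum_jS/\rho_j\in[1,2]$. Then $\rho_i\le\omega^i\le3\rho_i$, and
$$\frac1N\sum_i|u^i|\le4Sg_2,\qquad\frac1N\sum_i|b^i|\le cS(1+g_2),\qquad\frac1N\sum_i\frac{|\sigma^i|^2}{\rho_i}\le cS(1+g_2^2).\tag{17}$$

Let dots denote derivatives when $x^i$ moves in a direction $\xi$. Differentiating (9) gives
$$\kappa\dot S=\frac{\xi'x^i}{N\rho_i},\qquad\kappa\ddot S=\frac1N\sum_j\frac{|\Pi_j(\delta_{ij}\xi,\dot S)|^2}{\rho_j},$$
where $\Pi_j$ is the orthogonal projection onto $(x^j,S)^\perp$. Moreover, $\kappa S=N^{-1}\sum_j|x^j|^2/\rho_j$. Writing $x^i=|x^i|e$ with $|e|=1$, we obtain
$$\frac{\kappa\dot S^2}S\le\frac{(e'\xi)^2}{N\rho_i},\qquad\frac{|\xi|^2-(e'\xi)^2}{N\rho_i}\le\kappa\ddot S\le\frac{2|\xi|^2}{N\rho_i}.\tag{18}$$

The second-order part of $\Gamma$ is the sum of $(\ddot S-\dot S^2/S)/(2S)$ over the directions $\xi=\sigma^i_l$. The first-order part is at most $c(1+g_2)$ in absolute value. Now (17) and (18) give (10).

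Under Assumption 3, since $\sigma_l^i=D_lu^i+\bar D_l\bar u+O(\rho_i)$, Young's inequality gives
$$\sum_l\big(|\sigma^i_l|^2-2(e'\sigma^i_l)^2\big)\ge c_0|u^i|^2-c\rho_i^2 .$$
Together with (18), this gives $\Gamma\ge c^{-1}g_2^2-c$.

For a $k$-moderate control, $g_2^2\le1+g_\nu^\nu$ shows that $\int_0^T|\Gamma|dt+\langle M\rangle_T$ is bounded by a constant. Hence $X$ never vanishes, and the first part of (11) holds. Davis' inequality gives
$$E\sup|x^i|\le E|x^i_0|+E\int_0^T|b^i|dt+\tfrac12E\sup\rho_i+cE\int_0^T\frac{|\sigma^i|^2}{\rho_i}dt.$$
Average over $i$, use (17) and $\rho_i\le S+|x^i|$, and absorb the term in $\sup|x^i|$. Finally,
$$\|u^i\|_{\nu,T}\le\sup\omega^i+\int_0^T\omega^i(|u^i|/\omega^i)^\nu dt .$$
Averaging this inequality completes (11). ∎

## Appendix D: Proof of Lemma 3

Let $T_j$ minimize $e^{-(\gamma-1/j)T}\|J_T\|$ over integers $T\ge j$. The minimum exists by (4), and
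$$\|J_{T_j+s}\|\ge e^{(\gamma-1/j)s}\|J_{T_j}\|,\qquad s=1,2,\dots\tag{19}$$
Along a subsequence, $U_j=J_{T_j}/\|J_{T_j}\|$ converges uniformly on the unit sphere to a seminorm $U$ whose maximum there is $1$.

Suppose that (12) fails for all large integers $T$. Then there are solutions with
$$|x^j_0|=1,\qquad E\|u^j\|_{2,1}\le1/\eta,\qquad E|x^j_{T_j}|\le e^{\lambda T_j}.$$
By Davis' inequality, $E\sup_{s\le1}|x^j_s|$ is bounded.

For $s\le1$, using zero control on the final interval gives $J_T\le cJ_{T-s}$. Conditioning at time $s$ then gives
$$EU_j(x^j_s)\le c\,E|x^j_{T_j}|/\|J_{T_j}\|\le ce^{(\lambda-\gamma)T_j}.$$
Thus $EU(x^j_s)\to0$. We may also assume that $x_0^j$ converges.

We use the following result from [14]: a bounded sequence in $L^1(\Omega;\mathcal H)$, with $\mathcal H$ a Hilbert space, has convex combinations of its tails that converge a.s. in $\mathcal H$. Apply it to $u^j$, with $\mathcal H=L^2(0,1;\mathbb R^m)$.

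By localization, the same combinations of the states converge uniformly in probability to a solution of (2) with $|x_0|=1$ and an a.s. square integrable control. Convexity and Fatou's lemma give $U(x_s)=0$ on $[0,1]$, a.s.

Let $\mathcal V$ be the smallest subspace containing this path a.s. Then $0\ne\mathcal V\subset\ker U\ne\mathbb R^n$. The drift and diffusion coefficients belong to $\mathcal V$ almost everywhere. The path therefore lies in the subspace
$$\{x\in\mathcal V:\ Ax+Bu\in\mathcal V\text{ and all }C_lx+D_lu\in\mathcal V\text{ for some }u\}.$$
By minimality this subspace is $\mathcal V$, so $\mathcal V$ is controlled invariant.

Choose $\mu\in(\gamma(\mathcal V),\gamma)$. By superposition over a basis, there is an integer $s$ such that every unit initial state has a control with
$$E\operatorname{dist}(x_s,\mathcal V)\le e^{\mu s},\qquad E|x_s|\le c .$$
Since $U\le\operatorname{dist}(\cdot,\mathcal V)$, equation (3) gives
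$$\limsup_j\|J_{T_j+s}\|/\|J_{T_j}\|\le e^{\mu s}.$$
This contradicts (19). ∎

## Appendix E: Proof of Lemma 4

Normalize $S_0=1$. Choose $\lambda'\in(\lambda,\gamma)$, and take $T$ from Lemma 3 for $\lambda'$ and a number $\eta$ to be fixed below. Constants $c_T$ may depend on $T,\eta,k$, but not on $\delta$.

*Step 1: bounded costates.* Let $e$ be a basis vector. By (12) and the Hahn–Banach theorem, there are functionals $\pi,\tilde r$ of $W|_{[0,T]}$, with $|\pi|\le e^{-\lambda'T}$ and $\|\tilde r\|_{2,1}\le\eta$ a.s., such that
$$e'x_0=E\,\pi'x_T-E\int_0^1\tilde r_t'u_t\,dt$$
for every solution of (2). Solve the backward equation [19]
$$dp_t=-\Big(A'p_t+\sum_lC_l'q_{l,t}\Big)dt+\sum_lq_{l,t}\,dW_{l,t},\qquad p_T=\pi,\tag{20}$$
and put $r=B'p+\sum_lD_l'q_l$. Itô's formula gives $E\pi'x_T=p_0'x_0+E\int_0^Tr'u\,dt$. Therefore
$$p_0=e,\qquad r_t=1_{\{t\le1\}}E[\tilde r_t\mid\mathcal F_t].$$

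Representing $p_t$ through the uncontrolled transition matrix gives
$$|p_t|\le ce^{c(T-t)}e^{-\lambda'T}.$$
Itô's formula for $|p|^2$ then gives $E\|q\|_{2,T}^4<\infty$.

*Step 2: one costate for each agent.* Choose $w_i$ measurably as in (13). Take linear combinations of the costates above and evaluate them on $W^i$. This gives $(p^i,q^i,r^i)$ with $p^i_0=w_i$.

Let $f=(f_0,\dots,f_d)$ collect the common inputs $f_0=\bar A\bar x+\bar B\bar u$ and $f_l=\bar C_l\bar x+\bar D_l\bar u$. Put $\psi^i=(p^i,q^i)$. Itô's formula in (7) gives
$$(p^i_t)'x^i_t=w_i'x^i_0+\int_0^t\big[(r^i)'u^i+(\psi^i)'f\big]ds+M^i_t,\tag{21}$$
where $M^i$ is a stochastic integral with respect to $W^i$.

Since $u^i$ is adapted,
$$E\int_0^T|r^i||u^i|dt\le\sqrt n\,\eta\,E\|u^i\|_{2,1}.$$
Also $\|f\|_{2,T}\le c_T\sup_{t\le T}S_t$, by (17). Hence (11) and (21) show that $Z_i=\sup_{t\le T}(|x^i_t|+|M^i_t|)$ satisfies $N^{-1}\sum_iEZ_i\le c_T$.

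*Step 3: removing large agents.* Integrating the tail probabilities over $[\delta N,\sqrt\delta N]$, we find a level $a$ in this interval with
$$\frac aN\sum_iP(Z_i\ge a)\le\frac{c_T}{\log(1/\delta)}.\tag{22}$$
Let $\tau_i=T'\wedge\inf\{t:|x^i_t|+|M^i_t|\ge a\}$. When $w_i\ne0$, we have $|x^i_0|\le a$. When $w_i=0$, all terms of (21) vanish. Averaging (21) at the times $\tau_i$ gives
$$\theta\le ce^{-\lambda'T}S_{T'}+I_1+I_2+I_3+I_4,\tag{23}$$
where the four errors are as follows.

The stopped agents contribute $I_1=c_T\,aN^{-1}\sum_i1_{\{Z_i\ge a\}}$. By (22), $EI_1\le c_T/\log(1/\delta)$.

The controls contribute $I_2=N^{-1}\sum_i\int|r^i||u^i|dt$. Here $EI_2\le\sqrt n\,c_{k,1}\eta$, with a constant independent of $T$.

The martingales contribute $I_3=|N^{-1}\sum_iM^i_{\tau_i}|$. The stopped martingales are orthogonal and bounded by $a$. Hence
$$EI_3^2\le aN^{-2}\sum_iEZ_i\le c_T\sqrt\delta .$$

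The common inputs contribute
$$I_4=\|f\|_{2,T}\Big(\Big\|\frac1N\sum_i\psi^i\Big\|_{2,T}+\frac1N\sum_i1_{\{Z_i\ge a\}}\|\psi^i\|_{2,T}\Big).$$
Given $\mathcal F_0$, the $\psi^i$ are independent, and their means sum to zero because $\sum_iw_i=0$. The first term in parentheses thus has second moment at most $c_T/N$. By the fourth-moment bound, the second has second moment at most
$$c_T\Big(\frac1N\sum_iP(Z_i\ge a)\Big)^{1/2}\le c_T(\delta N)^{-1/2}.$$
So $EI_4\le c_T(\delta N)^{-1/4}$.

Now choose $\eta$ so that $EI_2\le\varepsilon\theta/8$. Next choose $T$ so large that $ce^{(\lambda-\lambda')T}\le\theta/2$. Finally choose $\delta$, and then $N_0$, so that the other three expectations are each at most $\varepsilon\theta/8$.

By Markov's inequality, $\sum_jI_j\le\theta/2$ with probability at least $1-\varepsilon$. On that event, (23) gives $S_{T'}\ge e^{\lambda T}$. ∎

## Appendix F: Proof of Lemma 5

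Normalize $S_0=1$. By (11), there is $L$ such that
$$\Omega_0=\{L^{-1}\le S_t\le L\text{ on }[0,1]\}$$
has probability at least $1-\varepsilon/4$. Let $\Omega_1$ be the part of $\Omega_0$ on which $\mathcal G(\frac14,\delta)$ is not visited.

If $|\bar x|+N^{-1}\max_j|x^j|\le\delta S$, then $X\in\mathcal G(\frac14,\delta)$. To see this, write $x^i=|x^i|e_i$ with $|e_i|=1$ and take $w_i=(e_i-\bar e)/2$. Thus, on $\Omega_1$,
$$|\bar x_t|+N^{-1}\max_j|x^j_t|\ge\delta/L\qquad(0\le t\le1).\tag{24}$$

At least half of the agents satisfy
$$E\Big(\sup_{t\le1}|x^i_t|+\|u^i\|_{\nu,1}\Big)\le2c_{k,1}.$$
Form $\lfloor N/4\rfloor$ disjoint pairs from them. We claim that there is $\theta_0>0$, independent of $N$, the initial state and the control, such that each pair $(i,i')$ satisfies
$$P(F)\le\varepsilon/4,\qquad F=\Omega_1\cap\Big\{\int_0^1|x^i_t-x^{i'}_t|dt\le\theta_0\Big\}.\tag{25}$$
Otherwise there is a sequence of populations, controls and pairs with $\theta_0\to0$ and $P(F)>\varepsilon/4$. Along this sequence, write $\xi\approx0$ if $1_F\xi\to0$ in probability.

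*Case 1: $\nu>2$ and Assumption 1 holds.* Call a process $Z$ *negligible* if $\sup_{t\le1}|\int_0^tZ\,ds|\approx0$. We use a qualitative version of Norris' lemma [15].

> Let $dZ=a\,dt+h\,dW$, with $\|a\|_{\nu,1}$ and $\|h\|_{\nu,1}$ bounded in probability. If $Z$ is negligible, then $\sup|Z|\approx0$, $\|h\|_{2,1}\approx0$, and $a$ is negligible.

Here is the proof. Since $\nu>2$, Hölder's inequality and a time change of each martingale component show that the processes $Z$ are equicontinuous in probability. Averaging over short intervals then gives $\sup|Z|\approx0$.

Every continuous local martingale $M$ starting at $0$ satisfies
$$P\big(\sup|M|\ge\eta,\ \langle M\rangle_1\le\eta^3\big)\le\eta .$$
Thus $\langle M\rangle_1\approx0$ implies $\sup|M|\approx0$. Applying this in Itô's formula for $|Z|^2$ gives $\|h\|_{2,1}\approx0$. Applying it to $\int h\,dW$ shows that $a$ is negligible. This proves the statement.

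Let $J$ maximize $|x_0^J|$. Consider either of the two processes
$$(x^i,u^i,\bar x,\bar u),\qquad N^{-1}(x^J,u^J,\bar x,\bar u).\tag{26}$$
By (11), (17) and the choice of pairs, their state components satisfy the boundedness hypothesis above. We show that if all $\sigma_l$ are negligible along one of these processes, then its state components are negligible.

The linear forms that are negligible along the process form a vector space. Let $\mathcal Z\subset\mathbb R^{2n+2m}$ be their common kernel, and let $\mathcal Z_0$ be its projection onto the state components. A form on the states that vanishes on $\mathcal Z_0$ is negligible, and hence so is its drift. Therefore, on $\mathcal Z$,
$$\sigma_l=0\ \text{ for all }l,\qquad(b,\ \hat A\bar x+\hat B\bar u)\in\mathcal Z_0 .$$
If $\mathcal Z_0\ne0$, choose a linear section $\mathcal Z_0\to\mathcal Z$. An eigenvector of the induced drift map contradicts Assumption 1. So $\mathcal Z_0=0$, as required.

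Now $x^i-x^{i'}$ is negligible, so $\|\sigma^i\|_{2,1}\approx0$. Using the first process in (26), we find that $\bar x$ is negligible. Hence $\bar x_0\approx0$ and
$$N^{-2}\sum_j\|\sigma^j\|_{2,1}^2\approx0 .$$
Using the second process in (26), we get $x^J_0/N\approx0$. This contradicts (24) at $t=0$.

*Case 2: $\nu=2$ and Assumption 3 holds.* Let $dZ=a\,dt+h\,dW$, with $E\sup|Z|+E\int_0^1|a|dt\le c$. Apply Itô's formula to each component, using a convex $\phi$ with $|\phi'|\le2\eta$ and $\phi''\ge1_{[-\eta,\eta]}$. This gives
$$E\int_0^11_{\{|Z_t|\le\eta\}}|h_t|^2dt\le c\eta .$$
So if $Z\to0$ in measure on $F\times[0,1]$, then $|h|\to0$ in the same sense.

By Assumption 3(i), $|x^j|+|\bar x|\le c|\sigma^j|$ for every $j$. Taking $Z=x^i-x^{i'}$ shows that $\bar x\to0$ in measure on $F\times[0,1]$. Taking $Z=\bar x$ then shows the same for $N^{-1}\max_j|x^j|$. This contradicts (24), and (25) is proved.

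*Conclusion.* By (25) and Markov's inequality, on $\Omega_1$ at least half of the pairs satisfy $\int_0^1|x^i-x^{i'}|dt>\theta_0$, except with probability $\varepsilon/2$. Except with probability $16c_{k,1}/\sqrt N$, at most a quarter of the pairs contain an agent whose norm exceeds $\sqrt N$ during $[0,1]$.

For large $N$, at least $N/20$ pairs remain. At some time $t\le1$, their separations sum to at least $N\theta_0/20$. On these pairs, let $w_i=-w_{i'}$ be a unit vector along $x^i_t-x^{i'}_t$, and put the other weights equal to zero. Then (13) holds with $\theta=\theta_0/(20L)$ and with $\delta'$ in place of $\delta$, once $\sqrt N\le\delta'N/L$. ∎

## Appendix G: Proof of Theorem 2

Put
$$\varrho=\max\{(E\|\Phi_T\|^\beta)^{1/\beta},\|H_T\|\}<e^{\lambda T}.$$
On $[0,T]$, compare $x^i$ with
$$z^i_t=\Phi^i_t(x^i_0-\bar x_0)+Y^i_t\bar x_0,$$
where $\Phi^i,Y^i$ are driven by $W^i$.

The $z^i$ are independent. They solve the closed-loop equations with $\bar x$ replaced by $H_t\bar x_0$, and $N^{-1}\sum_jK^jx^j$ replaced by $E[K_tY_t]\bar x_0$. Since $\sum_j(x^j_0-\bar x_0)=0$, these two replacements form the expectation of
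$$N^{-1}\sum_j(z^j_t,K^j_tz^j_t).$$
Let $R_t$ be this average minus its expectation.

Independent centered variables in a Hilbert space satisfy
$$E\Big\|\sum_j\xi_j\Big\|^\beta\le2^\beta\sum_jE\|\xi_j\|^\beta\qquad(1\le\beta\le2).$$
This form of the von Bahr–Esseen inequality [16] follows by symmetrization and Jensen's inequality for the random signs. Hence $\|R\|_{2,T}$ and $|R_T|$ have $L^\beta(\Omega)$ norm at most $cN^{1/\beta-1}|X_0|_\beta$.

The errors $e^i=x^i-z^i$ start at zero. Their drift and diffusion coefficients are bounded by $c(|e^i|+N^{-1}\sum_j|e^j|+|R|)$. Applying the Burkholder–Davis–Gundy and Minkowski inequalities on successive short intervals gives
$$\max_i\Big(E\sup_{t\le T}|e^i_t|^\beta\Big)^{1/\beta}\le cN^{1/\beta-1}|X_0|_\beta .$$

For $\Lambda\ge1$, define $|X|_*=|(x^i-\bar x)_i|_\beta+\Lambda|\bar x|$. Then $|X|_\beta\le|X|_*\le(2+\Lambda)|X|_\beta$, and the estimates above give
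$$(E|X_T|_*^\beta)^{1/\beta}\le\big[\varrho+c\Lambda^{-1}+c\Lambda N^{1/\beta-1}\big]|X_0|_* .$$
For $\Lambda$ and then $N$ large, the bracket is at most $e^{\lambda T}$. Iterating over periods,
$$E\sup_{jT\le t\le(j+1)T}|X_t|_\beta^\beta\le ce^{\beta\lambda jT}|X_0|_\beta^\beta .$$
This is the moment bound. The Borel–Cantelli lemma gives the pathwise bound. ∎

## Appendix H: Proof of Theorem 3

In part (b), take $\nu=2$. For fixed $N$, the quantities $S_t$ and $|X_t|$ have the same exponential rate.

*Step 1: growth within a bounded time.* Given $k'$ and $\varepsilon$, we show that there are integers $T^*,N_0$ such that, for $N\ge N_0$ and every $k'$-moderate control,
$$P\big(S_T\ge e^{\lambda T}S_0\text{ for some integer }1\le T\le T^*\big)\ge1-\varepsilon.\tag{27}$$

Fix $\lambda'\in(\lambda,\gamma)$. By (11), choose $L$ with $P(\inf_{t\le1}S_t<S_0/L)\le\varepsilon/3$. We use Lemma 4 with parameters $\lambda',2k',\varepsilon/3$, always taking $T$ so large that $e^{(\lambda'-\lambda)T}\ge L$.

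First apply Lemma 4 with $\theta=\frac14$, obtaining $T_1,\delta_1$. Next apply Lemma 5 with $k',\delta_1,\varepsilon/3$, obtaining $\theta$. Finally apply Lemma 4 with this $\theta$, obtaining $T_2,\delta_2$.

For large $N$, the hitting time $\tau$ of $\mathcal G(\frac14,\delta_1)\cup\mathcal G(\theta,\delta_2)$ is at most $1$, except with probability $\varepsilon/3$. On $\{\tau\le1\}$, the control is $2k'$-moderate from time $\tau$. Apply Lemma 4 at $\tau$ with $T'=T_j-\tau$, where $j$ indicates the set that was hit. This gives $S_{T_j}\ge e^{\lambda'T_j}S_\tau$, except with probability $\varepsilon/3$. Thus (27) holds with $T^*=\max(T_1,T_2)$.

*Step 2: losses in unit time.* Let $\zeta$ be the first zero of $X$. For integers $s\ge0$, put $G_s=\int_s^{s+1}g_{\nu,t}^\nu dt$ and
$$\Xi_s=\sup_{s\le t<(s+1)\wedge\zeta}\big\{M_s-M_t-a(\langle M\rangle_t-\langle M\rangle_s)\big\}.$$
Here $a>0$ is a small constant, and $\Xi_s=0$ if $s\ge\zeta$.

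The exponential martingale inequality gives $P(\Xi_s>z\mid\mathcal F_s)\le e^{-2az}$. Hence, almost surely, $\Xi_s=o(s)$ and $\sum_{s<t}\Xi_s^2\le ct$ for all large $t$.

For $s\le t\le s+1$ with $t<\zeta$, Lemma 2 gives
$$\log\frac{S_t}{S_s}\ge\begin{cases}-c(1+G_s^{2/\nu})-\Xi_s&\text{in (a)},\\[2pt] c^{-1}\int_s^tg_2^2\,dr-c-\Xi_s&\text{in (b)}.\end{cases}\tag{28}$$
In (a), restrict from now on to the event (8). In both cases, (28) shows that $\zeta=\infty$. It also shows that the loss on $[s,s+1]$ is $o(s)$, so it suffices to consider large integers $t$.

We may assume that
$$\sum_{s<t}G_s\le k_1t.\tag{29}$$
In (a), this holds with $k_1=k+1$. In (b), summing (28) shows that either $S_t\ge e^{\lambda t}S_0$ already holds, or (29) holds with $k_1$ depending only on $\lambda$ and the coefficients.

*Step 3: covering the time axis.* We use the covering device of Katznelson and Weiss [17]. Take $k'=k_1/\varepsilon$ in Step 1.

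Call an integer $s$ *calm* if $G_s+\dots+G_{s+h-1}\le k'h$ for all $1\le h\le T^*$. The non-calm integers $s\le t-T^*$ can be covered, from left to right, by disjoint intervals on which the average of $G$ exceeds $k'$. By (29), there are at most $\varepsilon t$ of them.

Call $s$ *good* if $S_{s+T}\ge e^{\lambda T}S_s$ for some integer $1\le T\le T^*$. Starting at $s<\zeta$, switch the control off as soon as it would cease to be $k'$-moderate. If $s$ is calm, this does not change the path on $[s,s+T^*]$. So (27) gives
$$P(s<\zeta,\ s\text{ is calm but not good}\mid\mathcal F_s)\le\varepsilon .$$
This event is $\mathcal F_{s+T^*}$-measurable. Apply the martingale strong law in each residue class modulo $T^*$. Almost surely, for all large $t$ satisfying (29), all but $3\varepsilon t$ of the integers in $[0,t)$ are good and at most $t-T^*$.

Now move from $0$ to $t$. At a good integer $s\le t-T^*$, advance by a corresponding $T$. At any other integer, advance by $1$ and use (28). Hölder's inequality and (29) give
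$$\frac1t\log\frac{S_t}{S_0}\ge\lambda-3\varepsilon|\lambda|-c\varepsilon^{1/2}-ck_1^{2/\nu}\varepsilon^{1-2/\nu}$$
in (a). In (b), the same bound holds without the last term.

The constants do not depend on $\varepsilon$ or $N$. Since $\lambda<\gamma$ and $\varepsilon\in(0,1)$ are arbitrary, the theorem follows. ∎

## Appendix I: Proof of Theorem 5

Genericity of controllability is classical. For the other claims we count dimensions, using the fact that a semialgebraic set of positive codimension lies in a proper algebraic subset.

*Assumption 1.* Work over $\mathbb C$, and put $v=(x,u)$ and $\bar v=(\bar x,\bar u)$.

If $\bar v\ne0$ and $v\ne\bar v$, then $(v,\bar v)$ and $(\bar v,\bar v)$ are linearly independent. The equations of Assumption 1 then impose $2n+nd$ independent conditions on the coefficients. The parameters $z$ and $[v:\bar v]$ have dimension $2n+2m$.

If $\bar v=0$ or $v=\bar v$, there are $n+nd$ conditions and $n+m$ parameters. In all cases, the exceptional coefficients have positive codimension when $nd>2m$.

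*Assumption 3.* If $d\ge3$ and $n\ge2md$, then $nd\ge2n+2m$. So the linear map $(\sigma_l)_l$ is generically injective, which gives (i).

Generically, $[D_1\ \bar D_1\ \cdots\ D_d\ \bar D_d]$ also has full column rank. Choose coordinates in which its columns are orthonormal. The $\xi_l$ are then orthogonal, each with squared length $|u|^2+|\bar u|^2$. The left side of (ii) is at least $(d-2)(|u|^2+|\bar u|^2)$, which gives (ii).

*Assumption 2.* We show that generically $\gamma(\mathcal V)=-\infty$ for every nonzero proper controlled invariant $\mathcal V$. Three generic properties are needed.

First, let $\mathcal V$ have codimension $h$. The pair $(\mathcal V,K|_{\mathcal V})$ has $(n-h)(h+m)$ parameters. Invariance imposes $(d+1)h(n-h)$ independent conditions on $A,C_1,\dots,C_d$. Hence, generically, every such $\mathcal V$ satisfies $dh\le m$.

Second, suppose $dh=m$. The same count shows that any further nontrivial algebraic condition on $(B,D_l)$ is generically avoided. We may thus assume that $(q_l)\mapsto\sum_lD_l'q_l$ is invertible from $(\mathcal V^\perp)^d$ to $\mathbb R^m$. On $\mathcal V^\perp$, the equation $B'p+\sum_lD_l'q_l=0$ then reads $q_l=L_lp$. Varying $B$ produces every possible $L_1$, so we may also assume that $L_1$ has no eigenvalue on the imaginary axis.

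Third, consider invariant subspaces of the backward equation, as in [18]. Let $\mathcal W$ have dimension $w\ge1$, and suppose that linear maps $Q_l$ of $\mathcal W$ satisfy
$$\Big(B'+\sum_lD_l'Q_l\Big)\mathcal W=0,\qquad\Big(A'+\sum_lC_l'Q_l\Big)\mathcal W\subset\mathcal W.\tag{30}$$
There are $w(n-w)+dw^2$ parameters and $mw+w(n-w)$ independent conditions on $A,B$. Hence, generically, every such $\mathcal W$ satisfies $dw\ge m$.

Assume these properties, and suppose $\gamma(\mathcal V)>-\infty$. The seminorm $\inf_uE\operatorname{dist}(x_1,\mathcal V)$ is then nonzero, so it dominates a nonzero linear form. Apply Step 1 of Appendix E to the quotient system, with $\eta=0$. This gives a solution of (20) on $[0,1]$ with
$$p\text{ bounded},\qquad p_0\ne0,\qquad p,q_l\in\mathcal V^\perp,\qquad r=0 .$$

As in Appendix D, the smallest subspace $\mathcal W$ containing this path satisfies (30). Thus $m\le dw\le dh\le m$. It follows that $q_l=L_lp$, and $p$ solves a linear equation
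$$dp=L_0p\,dt+\sum_lL_lp\,dW_l .$$

Fix $\tau\in\mathbb R$. By Girsanov's theorem, the bound on $p$ persists when $W_1$ is given the drift $\tau/\varepsilon$ on $[0,\varepsilon]$. As $\varepsilon\to0$, the resulting $p_\varepsilon$ converges in probability to $e^{\tau L_1}p_0$. So $e^{\tau L_1}p_0$ is bounded over all $\tau\in\mathbb R$. This is impossible, since $p_0\ne0$ and $L_1$ has no eigenvalue on the imaginary axis. ∎

## References

[1] Q. Qi and H. Zhang, "Stabilization control for linear continuous-time mean-field systems," arXiv:1608.06475, 2016.

[2] J. Yong, "Linear-quadratic optimal control problems for mean-field stochastic differential equations," *SIAM J. Control Optim.*, vol. 51, 2013.

[3] J. Huang, X. Li and J. Yong, "A linear-quadratic optimal control problem for mean-field stochastic differential equations in infinite horizon," *Math. Control Relat. Fields*, vol. 5, 2015.

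[4] J. Sun, L. Yuan and X. Zuo, "Stabilizability for mean-field stochastic linear systems," arXiv:2612.42265.

[5] B.-C. Wang and H. Zhang, "Indefinite linear quadratic mean field social control problems with multiplicative noise," *IEEE Trans. Autom. Control*, vol. 66, pp. 5221–5236, 2021.

[6] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.

[7] L. Arnold, "A formula connecting sample and moment stability of linear stochastic systems," *SIAM J. Appl. Math.*, vol. 44, 1984.

[8] G. Ranade and A. Sahai, "Control capacity," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] K. A. Takeuchi, H. Chaté, F. Ginelli, A. Politi and A. Torcini, "Extensive and subextensive chaos in globally coupled dynamical systems," *Phys. Rev. Lett.*, vol. 107, 124101, 2011.

[10] D. Velasco, J. M. López and D. Pazó, "Nonuniversal large-size asymptotics of the Lyapunov exponent in turbulent globally coupled maps," arXiv:2110.01949, 2021.

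[11] M. Ahmad and M. Tanzi, "Observable Lyapunov exponents for globally coupled maps in the mean-field limit," arXiv:2609.27484, 2026.

[12] V. Yu. Protasov, "Extremal $L_p$-norms of linear operators and self-similar functions," *Linear Algebra Appl.*, vol. 428, 2008.

[13] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

[14] F. Delbaen and W. Schachermayer, "A compactness principle for bounded sequences of martingales with applications," in *Seminar on Stochastic Analysis, Random Fields and Applications*, Progr. Probab. 45. Birkhäuser, 1999.

[15] J. Norris, "Simplified Malliavin calculus," in *Séminaire de Probabilités XX*. Springer, 1986.

[16] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

[17] Y. Katznelson and B. Weiss, "A simple proof of some ergodic theorems," *Israel J. Math.*, vol. 42, 1982.

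[18] R. Buckdahn, M. Quincampoix and G. Tessitore, "A characterization of approximately controllable linear stochastic differential equations," in *Stochastic Partial Differential Equations and Applications VII*. Chapman & Hall/CRC, 2006.

[19] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.
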